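\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\gH}{\mathcal{H}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}\quad\ignorespaces}

\title{Stochastic Inertial Krasnosel'skii--Mann Iteration\\
Admits a Short Resolvent-Free Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{yang2026stochastic} on the
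stochastic inertial Krasnosel'skii--Mann (iKM) method. For a nonexpansive
operator on a real Hilbert space, their theorem bounds the root-mean-square
residual of the $K$-th iterate by
\[
 O\!\left(\frac1K+\frac{\sigma\log K}{\sqrt K}+\frac{B_K\log K}{K}\right),
\]
with $\sigma^2$ bounding the oracle's variance and $B_K$ its total bias. The
original proof follows a sequence of resolvents with changing centers and
parameters. We instead use two explicit running averages, one of the query
points and one of their exact images. A single induction extracts all the
estimates needed from nonexpansiveness, and the decrease of the potential is
then a three-line calculation. The proof covers the original schedule, the
whole range of its tuning parameter, biased oracles and all three output
points. It uses no monotone operator theory.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

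Let $T:\gH\to\gH$ be a nonexpansive operator on a real Hilbert space, and
suppose that the equation
\[
 Tp^\star=p^\star
\]
has a solution. We are given only noisy, possibly biased evaluations of $T$,
and we seek a point $v$ whose residual $\norm{v-Tv}$ is at most $\epsilon$.
Even without bias, this takes $\Omega(\epsilon^{-2})$ evaluations in the worst
case \citep[Theorem~2]{foster2019complexity}.

\citet[Theorem~1]{yang2026stochastic} showed that
$\widetilde O(\epsilon^{-2})$ evaluations suffice for a very plain method: the
inertial Krasnosel'skii--Mann (iKM) iteration of \citet{dong2018general}, run
with one sample per step and a softplus parameter schedule. Their analysis
measures progress against the resolvent points
\begin{equation}
 \bigl(I+\mu_k^{-1}(I-T)\bigr)^{-1}x_k,
 \label{eq:resolvent}
\end{equation}
where $x_k$ is the current iterate and $\mu_k$ increases with $k$. This choice
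creates two kinds of work.
\begin{itemize}
 \item \textbf{The reference points are implicit.} Each solves a random
 nonlinear equation. One has to establish existence, measurability and
 integrability, and then use the equation to compare the reference points with
 a fixed point, with the queries and with the output.

 \item \textbf{The reference points move nonlinearly.} Both the center and the
 parameter in \eqref{eq:resolvent} change at every step. The central
 calculation of the proof controls this motion by applying monotonicity to
 consecutive resolvent points. It ends with a cubic inequality in the schedule
 parameters.
\end{itemize}
The algorithm never computes a resolvent, which suggests the following
question:
\begin{center}
\begin{minipage}{0.88\linewidth}
\centering\itshape
Does the convergence rate of stochastic iKM follow directly from linear
combinations of its query points and their images?
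\end{minipage}
\end{center}
We show that it does.

\subsection{Our contributions}

Stochastic iKM queries the oracle at $z_k=x_k+\beta_k(x_k-x_{k-1})$. Solving
this relation for $x_k$ shows that the iterates are running averages of the
queries:
\[
 x_k=\frac{z_k+\beta_kx_{k-1}}{1+\beta_k}.
\]
We apply the same averaging to the pairs $(z_k,Tz_k)$, starting from
$(p^\star,p^\star)$, and call the result $(p_k,t_k)$. This pair need not lie on
the graph of $T$, but it can replace \eqref{eq:resolvent} for two reasons.
\begin{itemize}
 \item \textbf{One inequality for the operator.} There is an explicit sum
 $S_k\geq0$ such that
 \[
  \norm{Tv-t_k}^2\leq\norm{v-p_k}^2+S_k/\mu_k
  \qquad\text{for all }v\in\gH
 \]
 (Lemma~\ref{lem:averaging}). No other estimate in the proof appeals to
 nonexpansiveness.

 \item \textbf{A purely algebraic descent step.} The pair $(p_k,t_k)$ follows
 a linear recursion, so its motion is known exactly. Adding two squared norms
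 to the sum gives a potential that cannot increase under an exact oracle call.
 This is checked by expanding one square, using no property of $T$
 (Lemma~\ref{lem:descent}).
\end{itemize}
We also obtain all the required facts about the schedule from the shape of one
concave function. The theorem, the algorithm and the schedule are those of
\citet{yang2026stochastic}; our contribution is the proof. It gives the value
$44$ for the unspecified absolute constant in their statement, whereas their
proof gives about $14$.

\subsection{Related work}

\paragraph{The original analysis of stochastic iKM.}
The only earlier proof of Theorem~\ref{thm:main} that we know is the one by
\citet{yang2026stochastic}. We keep their weights $\mu_k$, their treatment of
the outputs as points of one segment, and their way of accumulating noise and
bias through the square root of an expected potential. The inequalities in
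Lemma~\ref{lem:schedule} also appear in their paper, up to constants. They use
part~(c), and the function $\Delta$ from our proof of that lemma, only to
describe the shape of the schedule. The preprint \citet{optimizers2026} appears
to treat related inertial methods; we have not examined its proofs and make no
comparison with them.

\paragraph{Averaging points of a graph.}
Lemma~\ref{lem:averaging} is a recursive, weighted version of a classical idea.
The inequality of \citet{zarantonello1971projections} controls the distance
between the image of an average and the average of the images under a
nonexpansive map. Related computations underlie nonlinear ergodic theorems
\citep{brezis1976nonlinear} and the transportation formula for enlargements of
monotone operators \citep{burachik1999enlargements}. In convex minimization,
\citet{zamani2023exact} and \citet{liu2024revisiting} prove last-iterate bounds
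using reference points that average a solution with past iterates, as our $p_k$
does. What we add is that averaging both coordinates of the graph with the
weights built into iKM makes the resulting error sum telescope.

\paragraph{Stochastic fixed-point methods.}
The iteration without inertia is analyzed by \citet{bravo2024stochastic} and
\citet{tamizholi2026optimal}, whose best complexity bounds under bounded
variance are $\widetilde O(\epsilon^{-4})$. Near-optimal complexity is obtained
through recursive regularization by \citet{allen2018make} for convex
minimization and by \citet{chen2024near} for minimax problems.
\citet{yoon2026dual} obtain it through dual anchoring with scheduled batch
sizes, for sampled maps that are nonexpansive in mean square.
\citet{lee2026dual} gives a short analysis of a one-sample dual-anchored method
that allows iterate-dependent variance, with complexity
$\widetilde O(\epsilon^{-3})$. These results concern other algorithms and do
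not imply Theorem~\ref{thm:main}. Our proof relies on none of the results cited
in this section.

\paragraph{Notation.}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm
of $\gH$, $[x,z]$ for the segment joining $x$ and $z$, and $\Fix T$ for the set
of fixed points of $T$. Random vectors are strongly measurable, and $L^2$
denotes the square-integrable ones. Logarithms are natural, and
$\widetilde O$ hides logarithmic factors.

\section{Stochastic iKM under Nonexpansiveness}
\label{sec:ikm}

\subsection{The stochastic iKM algorithm}

Throughout, $\Fix T\neq\varnothing$ and
\begin{equation}
 \norm{Tx-Ty}\leq\norm{x-y}\qquad\text{for all }x,y\in\gH.
 \label{eq:nonexpansive}
\end{equation}
Given a horizon $K\geq2$ and deterministic points $x_0,x_1\in\gH$, the method
computes, for $k=1,2,\ldots$,
\begin{equation}
\begin{aligned}
 y_k&=x_k+\alpha_k(x_k-x_{k-1}),\\
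 z_k&=x_k+\beta_k(x_k-x_{k-1}),\\
 x_{k+1}&=(1-\lambda_k)y_k+\lambda_k\widehat T_k(z_k),
\end{aligned}
\label{eq:ikm}
\end{equation}
where $\widehat T_k(z_k)$ is the oracle's answer at $z_k$. The outputs
$x_K,y_K,z_K$ depend only on the first $K-1$ answers.

\subsection{Stochastic oracle model and schedule}

\paragraph{Stochastic oracle model.}
Let $(\gF_k)_{k=1}^K$ be a filtration. For $1\leq k\leq K-1$, we assume that
\begin{equation}
 \widehat T_k(z_k)=Tz_k+b_k+\xi_k,\qquad
 \E[\xi_k\mid\gF_k]=0,\qquad
 \E[\norm{\xi_k}^2\mid\gF_k]\leq\sigma^2,
 \label{eq:oracle}
\end{equation}
where the bias $b_k$ is $\gF_k$-measurable, the noise $\xi_k$ is
$\gF_{k+1}$-measurable, and $0\leq\sigma<\infty$. The total bias is
\[
 B_K\coloneqq\sum_{k=1}^{K-1}\bigl(\E\norm{b_k}^2\bigr)^{1/2}.
\]

\paragraph{The softplus schedule.}
Choose $a$ and define $h$ by
\begin{equation}
 0<a\leq\frac{K\log2}{\log K}-1,\qquad
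 h\coloneqq\frac{(1+a)\log K}{K}\in(0,\log2].
 \label{eq:a-range}
\end{equation}
For every integer $k$, let $\omega_k\coloneqq\log(1+K^ae^{-hk})$ and
\begin{equation}
 r_k\coloneqq2\left(\frac{\omega_{k-1}}{\omega_k}-1\right),\qquad
 u_k\coloneqq\frac{3r_k}{2(1+r_k)(2+r_k)},\qquad
 \mu_k\coloneqq\frac{4(1+1/a)\omega_0}{K\omega_{k-1}}.
 \label{eq:sequences}
\end{equation}
In this notation, the schedule of \citet{yang2026stochastic} is
\begin{equation}
 \beta_1=0,\qquad
 \beta_k=\frac4{3r_{k-1}}\quad(k\geq2),\qquad
 \lambda_k=\frac{u_kr_k}{\mu_k},\qquad
 \alpha_k=\frac{u_k-\lambda_k}{1-\lambda_k}\,\beta_k.
 \label{eq:schedule}
\end{equation}
The softplus function enters the analysis only through the next lemma, which
is proved in Appendix~\ref{app:schedule}.

\begin{lemma}[Properties of the schedule]
\label{lem:schedule}
Under \eqref{eq:a-range}, for every integer $k$:
\begin{enumerate}[label=\textup{(\alph*)}]
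 \item $\mu_{k+1}=(1+r_k/2)\mu_k$, with $\mu_1=4(1+1/a)/K$ and $\mu_K\geq1$;
 \item $0<r_k\leq\min\{3h,\mu_k\}$;
 \item $1\leq r_k/r_{k-1}\leq1+r_k/2$.
\end{enumerate}
\end{lemma}

Part~(b) gives $0<\lambda_k\leq u_k<1$, and hence $0\leq\alpha_k\leq\beta_k$.
Thus the schedule is well defined and $y_K\in[x_K,z_K]$.

\paragraph{Convergence analysis.}
The following is Theorem~1 of \citet{yang2026stochastic}, with explicit
constants.

\begin{theorem}[Convergence rate for stochastic iKM]
\label{thm:main}
Suppose that $\Fix T\neq\varnothing$ and that \eqref{eq:nonexpansive} and
\eqref{eq:oracle} hold. For every $K\geq2$, every $a$ satisfying
\eqref{eq:a-range} and all deterministic $x_0,x_1\in\gH$, the iteration
\eqref{eq:ikm} with the schedule \eqref{eq:schedule} satisfies
\begin{align}
 &\max_{v_K\in\{x_K,y_K,z_K\}}\bigl(\E\norm{v_K-Tv_K}^2\bigr)^{1/2}\notag\\
 &\qquad\leq
 \frac{44(1+1/a)}{K}\inf_{p^\star\in\Fix T}\norm{x_1-p^\star}
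 +21(1+a)\left(\frac{\sigma\log K}{\sqrt K}+\frac{B_K\log K}{K}\right).
 \label{eq:main}
\end{align}
\end{theorem}

Appendix~\ref{app:main} contains the proof. For fixed $a$ and
$B_K=O(\sqrt K)$, the bound yields the sample complexity
$\widetilde O(\epsilon^{-2})$. For an exact oracle it yields the rate $O(1/K)$,
whose order cannot be improved \citep[Theorem~4.6]{park2022exact}.

\section{Conclusion}

The extrapolation step of iKM, read backward, is an averaging rule. Applying
that rule to points on the graph of $T$ gives a reference pair with linear
dynamics, and the last-iterate guarantee follows from elementary Hilbert space
identities. The argument applies unchanged to other sequences $(r_k,\mu_k)$
with the properties in Lemma~\ref{lem:schedule}, which may help in designing
further schedules.

\appendix

\section{Proofs for stochastic iKM}

Fix $p^\star\in\Fix T$ and put $D\coloneqq\norm{x_1-p^\star}$. The choice
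$\alpha_1=\beta_1=0$ has the sole effect that $y_1=z_1=x_1$, and taking
$x_0=x_1$ has the same effect for any $\alpha_1,\beta_1$. Without changing the
iterates, we therefore assume that $x_0=x_1$ and that $\beta_k=4/(3r_{k-1})$
holds for $k=1$ as well, with $\alpha_1$ given by the formula in
\eqref{eq:schedule}.

\subsection{Auxiliary lemmas}
\label{app:auxiliary}

The three lemmas below hold on every sample path. They are proved in
Appendix~\ref{app:auxiliary-proofs}.

\paragraph{Momentum.}
For $1\leq k\leq K$, define the momentum and its error-free update by
\begin{equation}
 m_k\coloneqq\mu_k(x_k-z_k),\qquad
 \bar m_k\coloneqq\frac{m_k+r_k(z_k-Tz_k)}{1+r_k}.
 \label{eq:momentum}
\end{equation}

\begin{lemma}[Momentum form of iKM]
\label{lem:momentum}
For $1\leq k\leq K-1$, we have
$m_{k+1}=\bar m_k-\frac{r_k}{1+r_k}(b_k+\xi_k)$.
\end{lemma}

\paragraph{Running averages.}
Set $p_0=t_0=p^\star$ and $S_0=0$. For $1\leq k\leq K$, define
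\begin{gather}
 p_k\coloneqq\frac{z_k+\beta_kp_{k-1}}{1+\beta_k},\qquad
 t_k\coloneqq\frac{Tz_k+\beta_kt_{k-1}}{1+\beta_k},
 \label{eq:averages}\\
 S_k\coloneqq S_{k-1}
 +\mu_k\beta_k\bigl(\norm{p_k-p_{k-1}}^2-\norm{t_k-t_{k-1}}^2\bigr).
 \label{eq:S}
\end{gather}
These averages forget the past faster than $\mu_k$ grows: by
Lemma~\ref{lem:schedule}(a),
\begin{equation}
 \rho_k\coloneqq\frac{\mu_k}{\mu_{k-1}}\cdot\frac{\beta_k}{1+\beta_k}
 =\frac{4+2r_{k-1}}{4+3r_{k-1}}\in(0,1).
 \label{eq:rho}
\end{equation}
Since $x_k$ obeys the same recursion as $p_k$, the offset
$s_k\coloneqq\mu_k(p_k-x_k)$ satisfies $s_k=\rho_ks_{k-1}$. It thus moves
straight toward the origin from $s_0=\mu_0(p^\star-x_1)$. As $\mu_0\leq\mu_1$,
\begin{equation}
 \norm{s_k}\leq\mu_1D,\qquad
 \sum_{k=1}^{K-1}\norm{s_{k+1}-s_k}\leq\mu_1D.
 \label{eq:offset}
\end{equation}

\begin{lemma}[Averaged nonexpansiveness]
\label{lem:averaging}
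For $0\leq k\leq K$, we have $S_k\geq0$ and
\begin{equation}
 \norm{Tv-t_k}^2\leq\norm{v-p_k}^2+S_k/\mu_k
 \qquad\text{for all }v\in\gH.
 \label{eq:averaging}
\end{equation}
\end{lemma}

\paragraph{Potential.}
Let $q_k\coloneqq p_k-t_k$ be the averaged residual, and define
\begin{equation}
 \Phi_k\coloneqq S_{k-1}+\norm{q_{k-1}+s_k}^2+3\norm{q_{k-1}-m_k}^2,
 \qquad1\leq k\leq K.
 \label{eq:potential}
\end{equation}

\begin{lemma}[Error-free descent]
\label{lem:descent}
For $1\leq k\leq K$, we have
$S_k+\norm{q_k+s_k}^2+3\norm{q_k-\bar m_k}^2\leq\Phi_k$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:schedule}}
\label{app:schedule}

The two identities in (a) are immediate from \eqref{eq:sequences}. For
$w\geq0$, let
\[
 \Delta(w)\coloneqq\log\bigl(e^h-(e^h-1)e^{-w}\bigr).
\]
This is the logarithm of a positive, increasing, concave function, so it is
increasing and concave. Also $\Delta(0)=0$, $\Delta'(0)=e^h-1$ and
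$\Delta\leq h$. From $e^{\omega_{k-1}}-1=e^h(e^{\omega_k}-1)$ we get
\[
 \omega_{k-1}-\omega_k=\Delta(\omega_k)>0,\qquad
 r_k=2\Delta(\omega_k)/\omega_k.
\]
Concavity of $\Delta$ and $h\leq\log2$ give
$0<r_{k-1}\leq r_k\leq2(e^h-1)\leq\min\{2,3h\}$. Monotonicity of $\Delta$ gives
$r_k/r_{k-1}\leq\omega_{k-1}/\omega_k=1+r_k/2$. Next, $\omega_0\geq a\log K$,
$\omega_{k-1}\leq2\omega_k$ and $\Delta\leq h$ give, in this order,
\[
 \mu_k\geq\frac{4h}{\omega_{k-1}}\geq\frac{2h}{\omega_k}\geq r_k.
\]
Finally, $\omega_K=\log(1+1/K)\leq1/K$, so $\mu_K\geq2hK\geq2\log2>1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We may assume $B_K<\infty$. The vectors in Appendix~\ref{app:auxiliary} with
index $k$ are built from deterministic points and $(b_j,\xi_j)_{j<k}$ by
finitely many linear combinations and applications of the Lipschitz map $T$.
Hence they are $\gF_k$-measurable and lie in $L^2$, and the same holds for
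$\sqrt{S_k}$.

\paragraph{Step 1: bounding the residual by the potential.}
Cauchy--Schwarz, applied with \eqref{eq:potential} and with
Lemma~\ref{lem:descent} respectively, gives
\[
 \norm{m_K+s_K}\leq\norm{q_{K-1}+s_K}+\norm{q_{K-1}-m_K}\leq\sqrt{4\Phi_K/3},
 \qquad
 \norm{q_K+s_K}+\sqrt{S_K}\leq\sqrt{2\Phi_K}.
\]
Let $v\in[x_K,z_K]$; this covers all three outputs. Then $\mu_K(p_K-v)$ lies in
$[s_K,m_K+s_K]$. Using $\mu_K\geq1$, Lemma~\ref{lem:averaging} and
\eqref{eq:offset}, we obtain
\begin{align}
 \norm{v-Tv}
 &\leq\norm{v-p_K}+\norm{q_K}+\norm{t_K-Tv}
 \leq2\norm{v-p_K}+\norm{q_K}+\sqrt{S_K}\notag\\
 &\leq3\norm{s_K}+2\norm{m_K+s_K}+\norm{q_K+s_K}+\sqrt{S_K}
 \leq3\mu_1D+4\sqrt{\Phi_K}.
 \label{eq:residual}
\end{align}

\paragraph{Step 2: one-step estimate of the potential.}
Put $c\coloneqq3\sqrt3\,h$ and $c_k\coloneqq\sqrt3\,r_k/(1+r_k)\leq c$. For
$1\leq k\leq K-1$, Lemma~\ref{lem:momentum} shows that $\Phi_{k+1}$ is the
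squared norm, in $\mathbb R\times\gH\times\gH$, of
\[
 \bigl(\sqrt{S_k},\;q_k+s_k,\;\sqrt3(q_k-\bar m_k)\bigr)
 +\bigl(0,\;s_{k+1}-s_k,\;c_kb_k\bigr)
 +\bigl(0,\;0,\;c_k\xi_k\bigr).
\]
The first term has norm at most $\sqrt{\Phi_k}$ by Lemma~\ref{lem:descent}.
Since the offsets are deterministic, the first two terms are
$\gF_k$-measurable, and hence orthogonal in $L^2$ to the third. With
$A_k\coloneqq(\E\Phi_k)^{1/2}$, the triangle inequality in $L^2$ yields
\begin{equation}
 A_{k+1}^2\leq(A_k+\gamma_k)^2+c^2\sigma^2,\qquad
 \gamma_k\coloneqq\norm{s_{k+1}-s_k}+c\bigl(\E\norm{b_k}^2\bigr)^{1/2}.
 \label{eq:recursion}
\end{equation}

\paragraph{Step 3: summing the errors.}
For $X\geq0$ we have
$(X+c\sigma\sqrt{k-1})^2+c^2\sigma^2\leq(X+c\sigma\sqrt k)^2$. Induction on
\eqref{eq:recursion} therefore gives
$A_k\leq A_1+\sum_{j<k}\gamma_j+c\sigma\sqrt{k-1}$. Moreover
$A_1=\norm{s_1}$, because $S_0=0$ and $q_0=m_1=0$. By \eqref{eq:offset},
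\[
 A_K\leq2\mu_1D+c\bigl(B_K+\sigma\sqrt K\bigr).
\]
Taking $L^2$ norms in \eqref{eq:residual}, we conclude that each
$v_K\in\{x_K,y_K,z_K\}$ satisfies
\[
 \bigl(\E\norm{v_K-Tv_K}^2\bigr)^{1/2}
 \leq11\mu_1D+12\sqrt3\,h\bigl(B_K+\sigma\sqrt K\bigr).
\]
Substituting the values of $\mu_1$ and $h$, using $12\sqrt3<21$, and taking the
infimum over $p^\star$ proves \eqref{eq:main}. \qed

\subsection{Proofs of the auxiliary lemmas}
\label{app:auxiliary-proofs}

\subsubsection{Proof of Lemma~\ref{lem:momentum}}

By \eqref{eq:schedule}, $(1-\lambda_k)(y_k-x_k)=(u_k-\lambda_k)(z_k-x_k)$.
Hence \eqref{eq:ikm} reads
\[
 x_k-x_{k+1}
 =u_k(x_k-z_k)+\lambda_k\bigl(z_k-\widehat T_k(z_k)\bigr)
 =\frac{u_k}{\mu_k}\bigl(m_k+r_k(z_k-Tz_k-b_k-\xi_k)\bigr).
\]
Multiply by $\mu_{k+1}\beta_{k+1}$. The left side becomes $m_{k+1}$, and the
coefficient on the right becomes
$\frac{2+r_k}{2}\cdot\frac4{3r_k}\cdot u_k=\frac1{1+r_k}$. \qed

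\subsubsection{Proof of Lemma~\ref{lem:averaging}}

Let $f_k(v)\coloneqq\mu_k\bigl(\norm{Tv-t_k}^2-\norm{v-p_k}^2\bigr)$. We show
by induction that $f_k(v)\leq S_k$ for all $v$; the choice $v=p_k$ then gives
$S_k\geq0$. The case $k=0$ is \eqref{eq:nonexpansive} for $v$ and $p^\star$.
For $k\geq1$, the identity for the squared norm of a convex combination gives
\[
 \norm{v-p_k}^2
 =\frac{\norm{v-z_k}^2+\beta_k\norm{v-p_{k-1}}^2}{1+\beta_k}
 -\beta_k\norm{p_k-p_{k-1}}^2.
\]
The same identity holds with $Tv,Tz_k,t_k,t_{k-1}$ in place of
$v,z_k,p_k,p_{k-1}$. Subtracting the two and multiplying by $\mu_k$, we find
\[
 f_k(v)=\frac{\mu_k}{1+\beta_k}\bigl(\norm{Tv-Tz_k}^2-\norm{v-z_k}^2\bigr)
 +\rho_kf_{k-1}(v)+S_k-S_{k-1}.
\]
The first term is nonpositive by \eqref{eq:nonexpansive}. The second is at most
$\rho_kS_{k-1}\leq S_{k-1}$, by the induction hypothesis and \eqref{eq:rho}.
Thus $f_k(v)\leq S_k$. \qed

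\subsubsection{Proof of Lemma~\ref{lem:descent}}

Write $d\coloneqq q_k-q_{k-1}$, $e\coloneqq q_{k-1}-m_k$ and
$L\coloneqq r_k\beta_k-1$. Since $3L=4r_k/r_{k-1}-3$,
Lemma~\ref{lem:schedule}(c) gives
\begin{equation}
 1\leq3L\leq1+2r_k\leq(1+r_k)^2.
 \label{eq:L}
\end{equation}
By \eqref{eq:averages}, we have
$\mu_k\beta_k(p_k-p_{k-1})=\mu_k(z_k-p_k)=-(m_k+s_k)$ and
$z_k-Tz_k=q_k+\beta_kd$. Also $t_k-t_{k-1}=(p_k-p_{k-1})-d$. Inserting these
relations into \eqref{eq:S} and \eqref{eq:momentum} yields
\begin{equation}
 S_k-S_{k-1}=-2\ip{m_k+s_k}{d}-\mu_k\beta_k\norm d^2,\qquad
 (1+r_k)(q_k-\bar m_k)=e-Ld.
 \label{eq:increments}
\end{equation}
Therefore
\begin{align*}
 S_k-S_{k-1}+\norm{q_k+s_k}^2-\norm{q_{k-1}+s_k}^2
 &=2\ip ed-(\mu_k\beta_k-1)\norm d^2\\
 &\leq2\ip ed-L\norm d^2=\frac{\norm e^2-\norm{e-Ld}^2}{L}\\
 &\leq3\norm e^2-3\norm{q_k-\bar m_k}^2,
\end{align*}
where the first inequality uses $\mu_k\geq r_k$, and the second uses
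\eqref{eq:L} and the second identity in \eqref{eq:increments}. Rearranging
gives the claim. \qed

\end{document}
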